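\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sphere}{\mathcal{S}}
\newcommand{\PF}{\mathcal{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}

\title{Sharp Converses to the Entropy Bound\\ for Coordinate-Additive Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Loeliger's entropy bound can exceed the size of a ball. Over all coordinate-additive metrics on an alphabet of size $N$ and all radii, the supremum of the ratio in length $\ell\ge2$ is exactly $(N-1)\ell^\ell/(\ell-1)^{\ell-1}$. For spheres, if $\mu$ is the largest weight of a letter, then each radius lies among $\mu$ consecutive radii whose spheres together reach the bound up to a factor asymptotic to $\sqrt{\pi\ell/2}$. This factor does not depend on the metric and is the best such factor for every odd $\ell$. Finally, the Mazo--Odlyzko bound exceeds the number of integer points in a Euclidean ball with any center by a factor of at most $2e\ell$, provided that this number is not zero. The constant $2e$ is optimal. The previous bound valid for all centers and radii was $e^{O(\sqrt\ell)}$.
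\end{abstract}

\section{Introduction}

Packing and covering arguments in coding theory rest on counting the words near a given word. The Hamming, Lee and sum-rank metrics all add up a weight over $\ell$ coordinates, and for such metrics the standard estimate is due to Loeliger~\cite{Loe}. If $\rho$ is at most the average weight of a letter, a ball of radius $\rho\ell$ has at most $e^{\ell H_\rho}$ elements, where $H_\rho$ is the entropy of the Boltzmann distribution with mean weight $\rho$. This is the direction that the Gilbert--Varshamov argument needs. The sphere-packing bound needs the opposite direction, that is, control of the ratio between the estimate and the true size. We call this ratio the \emph{loss}.

If the weight and $\rho$ are fixed and $\ell$ grows, the loss can be found by saddle-point or large deviation methods~\cite{BR,GS}. The resulting constants depend on the weight and on $\rho$. Bounds that hold for all parameters are much weaker. The method of types loses a power of $\ell$ whose exponent grows linearly with the alphabet size $N$. Sauerbier Couv\'ee, Jerkovits and Bariffi~\cite{SJB} extended Loeliger's bound to spheres of every radius and obtained a converse from Chebyshev's inequality. For a fixed weight and a fixed $\rho$ other than the average weight, their converse collects $\Theta(\sqrt\ell)$ spheres and loses a factor $e^{\Theta(\sqrt\ell)}$. For sums of arbitrary i.i.d.\ random variables, Hahn and Klass~\cite{HK97} bound a tail probability from below by a constant times the square of a suitably truncated exponential bound.

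The same question arises for the squared Euclidean weight on $\Z$, where the estimate is the theta function bound of Mazo and Odlyzko~\cite{MO}; see~\cite{EOR} for other norms. Dai, Gujjar and Stephens-Davidowitz~\cite{DGS} recently proved that its loss is $e^{O(\sqrt\ell)}$, uniformly in the center and the radius, and left open whether their error term is the best possible.

This paper finds the worst case in these problems. For balls and $\ell\ge 2$, the supremum of the loss over all weights and radii is
\[
(N-1)\,\frac{\ell^\ell}{(\ell-1)^{\ell-1}}\ <\ e\,(N-1)\,\ell ,
\]
and multiples of the Hamming weight approach it. A single nonempty sphere can have exponentially large loss. However, $\mu$ consecutive spheres, where $\mu$ is the largest weight of a letter, suffice to bring the loss down to $(1+O(1/\ell))\sqrt{\pi\ell/2}$ in every metric. Our factor is attained for every odd $\ell$, and $\mu-1$ spheres do not suffice. For nonempty balls defined by convex weights on the integers, the loss is at most $8\ell$ even if the alphabet is infinite. In the Euclidean case it is at most $2e\ell$ and can exceed $2e(\ell-1)$, so the error term of~\cite{DGS} is not the best possible.

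The arguments in~\cite{SJB,DGS} show that the weight of a random word concentrates, and they pay for its standard deviation in the exponent. Our bounds for balls use no concentration. We choose the Boltzmann parameter so that the ball has a prescribed probability, and then apply an isoperimetric inequality to its boundary.

Section~\ref{sec:prelim} fixes the notation and states the known inequalities that we use. Section~\ref{sec:general} treats balls and spheres in an arbitrary coordinate-additive metric, and Section~\ref{sec:convex} treats convex weights and the Euclidean case. Section~\ref{sec:comparison} sets the new bounds beside the earlier ones, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{SJB}, except that we use the base $e$ throughout. This does not change the value of the entropy bound.

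\subsection{Coordinate-Additive Metrics}

An \textbf{alphabet} is a finite abelian group $\A$ of order $N\ge2$. A \textbf{weight} is a map $\wt:\A\to\N$ that vanishes exactly at $0$ and satisfies $\wt(-a)=\wt(a)$ and $\wt(a+b)\le\wt(a)+\wt(b)$. We write $\mu$ for its maximum and $\overline w$ for its average. A word $v\in\A^\ell$ has weight $\wt(v)=\sum_i\wt(v_i)$, and $(u,v)\mapsto\wt(u-v)$ is the associated \textbf{coordinate-additive metric}. Its \textbf{spheres} and \textbf{balls} are
\[
\sphere_t^\ell=\{v\in\A^\ell:\wt(v)=t\},\qquad \B_t^\ell=\{v\in\A^\ell:\wt(v)\le t\}.
\]
The Hamming weight, which equals $1$ on all nonzero letters, is denoted by $\wt_H$.

\subsection{The Entropy Bound}

For $\beta\in\R$, the \textbf{Boltzmann distribution} on $\A^\ell$ is the product distribution
\[
P_\beta^\ell(v)=\frac{e^{-\beta\wt(v)}}{\PF(\beta)^\ell},\qquad \PF(\beta)=\sum_{a\in\A}e^{-\beta\wt(a)}.
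\]
The mean weight $\rho(\beta)$ of a letter under $P^1_\beta$ is a decreasing bijection from $\R$ onto $(0,\mu)$, and $\rho(0)=\overline w$. For $\rho=\rho(\beta)$, let $H_\rho$ be the entropy of $P^1_\beta$. By~\cite[Section 3.1]{SJB}, for $t=\rho\ell$ with $0<\rho<\mu$,
\begin{equation}\label{eq:sphereUB}
|\sphere_t^\ell|\le e^{\ell H_\rho}=\inf_{\beta\in\R}e^{\beta t}\PF(\beta)^\ell .
\end{equation}
Loeliger's bound for balls reads
\begin{equation}\label{eq:ballUB}
|\B_t^\ell|\le U_t^\ell:=\inf_{\beta\ge0}e^{\beta t}\PF(\beta)^\ell .
\end{equation}
Here $U_t^\ell=e^{\ell H_\rho}$ for $0<\rho\le\overline w$, and $U_t^\ell=N^\ell$ for $\rho\ge\overline w$.

Our examples use one elementary minimization. For $a>0$ and $0<s<\ell$,
\begin{equation}\label{eq:min}
\inf_{y>0}\frac{(1+ay)^\ell}{y^s}=\frac{a^s\,\ell^\ell}{s^s(\ell-s)^{\ell-s}},
\end{equation}
with the minimum at $y=s/(a(\ell-s))$. For $\ell\ge2$ and $s\to1$, this tends to $aK_\ell$, where
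\[
K_\ell:=\frac{\ell^\ell}{(\ell-1)^{\ell-1}},\qquad e(\ell-1)<K_\ell<e\ell .
\]

With the convention $0^0=1$, we also set
\[
b_{n,k}:=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},\qquad \gamma_n:=b_{n,\lfloor n/2\rfloor}.
\]
We have $b_{n,k}=u_ku_{n-k}/u_n$ with $u_k=k^k/k!$, and $u_{k+1}/u_k=(k+1)^k/k^k$ increases with $k$. Hence $b_{n,k}\ge\gamma_n$ for all $0\le k\le n$. Stirling's formula gives $\gamma_n=(1+O(1/n))\sqrt{2/(\pi n)}$.

\subsection{Inequalities for Product Distributions}

\begin{proposition}[\cite{LW,Fin,BLM}]\label{prop:product}
Let $X=(X_1,\dots,X_\ell)$ have independent coordinates with values in countable sets, let $C$ be a set of words, and put $F=\Pr(X\in C)$. Let $X^{(i)}$ and $C^{(i)}$ arise from $X$ and $C$ by deleting the $i$-th coordinate, and let $p_i=\Pr(X\in C\mid X^{(i)})$. Then, with $0\ln0=0$,
\begin{align}
F^{\ell-1}&\le\prod_{i=1}^\ell\Pr\big(X^{(i)}\in C^{(i)}\big)\qquad(\ell\ge2),\label{eq:LW}\\
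F(1-F)&\le\sum_{i=1}^\ell\E\,[p_i(1-p_i)],\label{eq:ES}\\
-F\ln F&\le\sum_{i=1}^\ell\E\,[-p_i\ln p_i].\label{eq:Ent}
\end{align}
\end{proposition}

Inequality~\eqref{eq:LW} is the Loomis--Whitney inequality~\cite{LW} for product measures~\cite{Fin}. The case that we need, in which $C$ is a sublevel set of a sum of nonnegative i.i.d.\ variables, also appears in the work of Esary, Marshall and Proschan~\cite{EMP}. Inequalities~\eqref{eq:ES} and~\eqref{eq:Ent} are the Efron--Stein inequality and the subadditivity of entropy~\cite[Chapters 3 and 4]{BLM}, applied to the indicator function of $C$.

\section{Lower Bounds in Any Coordinate-Additive Metric}\label{sec:general}

We first recall the converse of~\cite[Section 3.2]{SJB}. Let $t=\rho\ell$ with $\rho=\rho(\beta)$, let $\sigma^2$ be the variance of the weight under $P_\beta^1$, and let $0<\varepsilon<1$. Then
\begin{equation}\label{eq:SJB}
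\sum_{|j|<\delta}|\sphere_{t+j}^\ell|\ \ge\ \varepsilon\,e^{-|\beta|\delta}\,e^{\ell H_\rho},\qquad \delta=\Big(\frac{\ell\sigma^2}{1-\varepsilon}\Big)^{1/2}.
\end{equation}
The factor $e^{-|\beta|\delta}$ appears because some of the words counted have probability larger than $e^{-\ell H_\rho}$. In both proofs below, we count a set that contains no such word.

\subsection{Balls}

\begin{theorem}\label{thm:ball}
Let $\A$ be an alphabet of size $N$ and let $\ell\ge2$. For every weight on $\A$ and every $t\ge0$,
\[
|\B_t^\ell|\ \ge\ \frac{U_t^\ell}{(N-1)K_\ell}.
\]
Moreover, the supremum of $U_t^\ell/|\B_t^\ell|$ over all weights on $\A$ and all integers $0<t\le\ell\overline w$ equals $(N-1)K_\ell$.
\end{theorem}

\begin{proof}
Put $\theta=1-1/\ell$ and $F(\beta)=P_\beta^\ell(\B_t^\ell)$. If $F(0)\ge\theta^\ell$, then
\[
|\B_t^\ell|\ge\theta^\ell N^\ell=\frac{\ell-1}{K_\ell}N^\ell\ge\frac{U_t^\ell}{K_\ell},
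\]
which is enough. Otherwise, since $F$ is continuous and $F(\beta)\ge\PF(\beta)^{-\ell}\to1$ as $\beta\to\infty$, we can choose $\beta>0$ with $F(\beta)=\theta^\ell$.

Deleting any one coordinate maps $\B_t^\ell$ onto $\B_t^{\ell-1}$. Thus~\eqref{eq:LW} gives $P_\beta^{\ell-1}(\B_t^{\ell-1})\ge\theta^{\ell-1}$. Consider the words that leave the ball with their last letter,
\[
T=(\B_t^{\ell-1}\times\A)\setminus\B_t^\ell .
\]
As $\B_t^\ell\subseteq\B_t^{\ell-1}\times\A$, we have
\[
P_\beta^\ell(T)\ge\theta^{\ell-1}-\theta^\ell=\frac1{K_\ell}.
\]
Each $v\in T$ has weight greater than $t$, so $P_\beta^\ell(v)\le e^{-\beta t}\PF(\beta)^{-\ell}\le1/U_t^\ell$. Appending a zero shows that $|\B_t^{\ell-1}|\le|\B_t^\ell|$. Therefore
\[
\frac{U_t^\ell}{K_\ell}\le|T|=N|\B_t^{\ell-1}|-|\B_t^\ell|\le(N-1)|\B_t^\ell|.
\]

For the second claim, take $\wt=M\cdot\wt_H$ and $t=M-1$ with an integer $M\ge2$. Then $|\B_t^\ell|=1$ and $t<M\le\ell\overline w$. Substituting $y=e^{-\beta M}$ shows that $U_t^\ell$ is at least the value of~\eqref{eq:min} for $a=N-1$ and $s=1-1/M$. This value tends to $(N-1)K_\ell$ as $M\to\infty$.
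\end{proof}

The extremal balls above have a single element. The next example shows that linear loss also occurs for exponentially large balls, and that Theorem~\ref{thm:ball} has no analogue for one sphere.

\begin{example}\label{ex:subgroup}
Let $\A_0\subset\A$ be a subgroup of order $n_0\ge2$ and index $g\ge2$. Give weight $1$ to the nonzero letters of $\A_0$, and an integer weight $M>\ell+1$ to all letters outside $\A_0$. For $z=e^{-\beta}\le1$ we have $\PF(\beta)\ge n_0z\,(1+(g-1)z^{M-1})$. With $y=z^{M-1}$, this gives
\[
U_t^\ell\ \ge\ n_0^\ell\,\inf_{y>0}\frac{(1+(g-1)y)^\ell}{y^{s}},\qquad s=\frac{t-\ell}{M-1}.
\]
For $t=M-1$ the ball is $\A_0^\ell$, and by~\eqref{eq:min} its loss is at least $(g-1)K_\ell-o(1)$ as $M\to\infty$.

Now let $n_0=g=2$, let $\ell$ be even, and take $t=M\ell/2\le\ell\overline w$. A word of weight $t$ has no letter of weight $1$, because the number of such letters is less than $M$ and divisible by $M$. Hence $|\sphere_t^\ell|=\binom{\ell}{\ell/2}2^{\ell/2}<2^{3\ell/2}$. As $M\to\infty$ we have $s\to\ell/2$, and so $e^{\ell H_\rho}=U_t^\ell\to4^\ell$. For large $M$, this nonempty sphere over four letters has loss greater than $2^{\ell/2}$.
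\end{example}

In particular, the bound $|\sphere_t^\ell|\ge(\ell+1)^{-(N-1)}e^{\ell H_\rho}$, noted at the beginning of~\cite[Section 3.2]{SJB}, needs a further hypothesis even for nonempty spheres. It does hold when all values of $\ell P_\beta^1$ are integers.

\subsection{Spheres}

By Example~\ref{ex:subgroup}, a polynomial bound on the loss must combine several radii. Hahn and Klass~\cite{HK95} determined on which intervals a sum of bounded independent variables has probability of the expected order of magnitude. We need one particular interval, with the exact constant. The second half of the following proof is Mattner's sharp lower bound on the mean absolute deviation of a sum~\cite{Mat}, which we derive for completeness. The first half is a leave-one-out identity of the kind used in Stein's method.

\begin{lemma}\label{lem:window}
Let $W_1,\dots,W_\ell$ be i.i.d.\ nonconstant random variables in $[0,\mu]$ with mean $m$, and put $s=(\ell+1)m$. Then
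\[
\Pr(s-\mu<W_1+\dots+W_\ell\le s)\ \ge\ \gamma_{\ell+1}.
\]
\end{lemma}

\begin{proof}
Let $n=\ell+1$ and add a further independent copy $W_n$. Write $x_+=\max\{x,0\}$ and
\[
Y_i=W_i-m,\qquad \Delta=\sum_{i=1}^nY_i,\qquad D=s-\sum_{i=1}^\ell W_i,\qquad \alpha=\E\,(Y_1)_+>0 .
\]
The event in the lemma is $\{0\le D<\mu\}$. Since $\Delta=W_n-D$, symmetry gives
\begin{equation}\label{eq:stein}
\E\,\Delta_+=\sum_{i=1}^n\E\big[Y_i\mathbf 1_{\{\Delta>0\}}\big]=n\,\E\big[Y_n\mathbf 1_{\{W_n>D\}}\big].
\end{equation}
Condition on $D$, which is independent of $W_n$. If $D<0$ or $D\ge\mu$, the indicator is constant and the conditional expectation is $0$. Otherwise it is at most $\alpha$. Hence
\begin{equation}\label{eq:up}
\E\,\Delta_+\le n\alpha\Pr(0\le D<\mu).
\end{equation}

Next let $\xi_i=\mathbf 1_{\{Y_i>0\}}$, $p=\E\,\xi_i\in(0,1)$ and $k=\lfloor np\rfloor$. Then $\E[Y_i\mid\xi_i]=\alpha(\xi_i-p)/(p(1-p))$. By Jensen's inequality,
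\begin{equation}\label{eq:low}
\E\,\Delta_+\ \ge\ \frac{\alpha}{p(1-p)}\,\E\Big(\sum_{i=1}^n\xi_i-np\Big)_+=\ n\alpha\binom\ell kp^k(1-p)^{\ell-k}.
\end{equation}
The equality is~\eqref{eq:stein} for the variables $\xi_i$. Indeed, for these the conditional expectation is $p(1-p)$ if $\xi_1+\dots+\xi_\ell=k$, and $0$ otherwise.

The function $x\mapsto\binom\ell kx^k(1-x)^{\ell-k}$ is unimodal on $[0,1]$. Its values at $k/n$ and $(k+1)/n$ are $b_{n,k}$ and $b_{n,k+1}$. As $p$ lies between these points, its value at $p$ is at least $\gamma_n$. Now combine~\eqref{eq:up} and~\eqref{eq:low}.
\end{proof}

\begin{theorem}\label{thm:sphere}
Consider any weight with maximum $\mu$, any $\ell\ge1$, and any integer $t=\rho\ell$ with $0<\rho<\mu$. There is a set $I$ of $\mu$ consecutive integers such that $t\in I$ and
\[
\sum_{j\in I}|\sphere_j^\ell|\ \ge\ \gamma_{\ell+1}\,e^{\ell H_\rho}.
\]
\end{theorem}

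\begin{proof}
Let $s$ be the point of the interval $[t,t+\mu-1]$ closest to $(\ell+1)\overline w$, and put $I=\Z\cap(s-\mu,s]$. This set consists of $\mu$ consecutive integers and contains $t$. Since $0<s<(\ell+1)\mu$, there is a $\beta$ with $(\ell+1)\rho(\beta)=s$.

If $\beta>0$, then $s<(\ell+1)\overline w$, so $s=t+\mu-1$ and $t=\min I$. If $\beta<0$, then $s=t=\max I$. So $\beta j\ge\beta t$ for all $j\in I$, and this is also true for $\beta=0$. By~\eqref{eq:sphereUB}, every word $v$ with weight in $I$ satisfies
\[
P_\beta^\ell(v)\le e^{-\beta t}\PF(\beta)^{-\ell}\le e^{-\ell H_\rho}.
\]
By Lemma~\ref{lem:window}, these words have total probability at least $\gamma_{\ell+1}$.
\end{proof}

\begin{proposition}\label{prop:spheresharp}
For odd $\ell$, the constant $\gamma_{\ell+1}$ in Theorem~\ref{thm:sphere} cannot be increased. For even $\ell$, it cannot be increased beyond $\gamma_\ell$. For $\mu\ge2$, the theorem fails with $\mu-1$ integers in place of $\mu$, for any positive constant that depends only on $\ell$ and $\mu$.
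\end{proposition}

\begin{proof}
Take $N=2$, $\wt=2\cdot\wt_H$ and $t=\ell$. Then $e^{\ell H_\rho}=2^\ell$, and two consecutive spheres contain at most $\binom\ell{\lfloor\ell/2\rfloor}$ words. The quotient $\binom\ell{\lfloor\ell/2\rfloor}2^{-\ell}$ equals $\gamma_{\ell+1}$ for odd $\ell$ and $\gamma_\ell$ for even $\ell$.

For the last claim, take $\wt=\mu\cdot\wt_H$ and $t=1$. Any $\mu-1$ consecutive integers that include $1$ are all less than $\mu$, so their spheres contain at most one word in total. By~\eqref{eq:min}, however, $e^{\ell H_\rho}\ge(N-1)^{1/\mu}$, which is unbounded in $N$.
\end{proof}

\section{Lower Bounds for Convex Weights}\label{sec:convex}

The factor $N-1$ in Theorem~\ref{thm:ball} cannot be avoided in general. We now remove it for convex weights, and allow the alphabets to be infinite and to vary with the coordinate.

For $1\le i\le\ell$, let $\A_i$ be a nonempty set of consecutive integers. A \textbf{convex weight} on $\A_i$ is a function $w_i:\A_i\to\R$ whose increments $w_i(a+1)-w_i(a)$ are nondecreasing and whose sublevel sets are finite. No triangle inequality is required. The sums $\PF_i(\beta)=\sum_{a\in\A_i}e^{-\beta w_i(a)}$ converge and are continuous for $\beta>0$, because $w_i$ grows at least linearly in every infinite direction. For $t\in\R$, put
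\[
\B=\Big\{v\in\prod_i\A_i:\ \sum_iw_i(v_i)\le t\Big\},\qquad U=\inf_{\beta>0}e^{\beta t}\prod_i\PF_i(\beta).
\]
As before, $|\B|\le U$.

The Lee weight modulo $n$ is the convex weight $|a|$ on the integers $-n/2<a\le n/2$. The weights $|a-c_i|^r$ on $\Z$ with $r\ge1$ give the integer points of an $r$-norm ball with center $c\in\R^\ell$. For $r=2$, the number $U$ is the bound of Mazo and Odlyzko~\cite{MO}. In that case it is shown in~\cite[Theorem 5.1]{DGS} that, for $t\ge1$,
\begin{equation}\label{eq:DGS}
U\le|\B|\cdot\exp\Big(3+\min\big\{4\sqrt\ell,\ 8\sqrt t\,\max\{1,\ln(\ell/t)\}\big\}\Big).
\end{equation}

\subsection{Reduction to One Coordinate}

Assume that $\B$ is nonempty. Translating $\A_i$, or subtracting the same constant from $w_i$ and $t$, changes neither $|\B|$ nor $U$. We may therefore assume that $0\in\A_i$, that $w_i(0)=0=\min w_i$, and that $t\ge0$.

Given $\beta>0$, let $X_1,\dots,X_\ell$ be independent with $\Pr(X_i=a)=e^{-\beta w_i(a)}/\PF_i(\beta)$. For $D\in\R$, define
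\[
k_i(D)=|\{a\in\A_i:w_i(a)\le D\}|,\qquad p_i(D)=\Pr(w_i(X_i)\le D),\qquad h_i(D)=\frac{k_i(D)\,e^{-\beta D}}{\PF_i(\beta)}.
\]
Let $D_i=t-\sum_{j\ne i}w_j(X_j)$ be the weight left for the $i$-th letter. For $C=\B$, the conditional probabilities in Proposition~\ref{prop:product} are then $p_i(D_i)$.

\begin{lemma}\label{lem:reduction}
For all $\beta>0$ and all $i$, we have $\E\,h_i(D_i)\le|\B|/U$. For every $0<\theta<1$, either $U\le|\B|/\theta$, or there is a $\beta>0$ with $\Pr(X\in\B)=\theta$.
\end{lemma}

\begin{proof}
A value of $X^{(i)}$ has probability $e^{-\beta(t-D_i)}/\prod_{j\ne i}\PF_j(\beta)$, and it extends to exactly $k_i(D_i)$ words of $\B$. Summing over these values gives
\[
\E\,h_i(D_i)=\frac{|\B|}{e^{\beta t}\prod_j\PF_j(\beta)}\le\frac{|\B|}U .
\]
The function $F(\beta)=\Pr(X\in\B)$ is continuous. It tends to $1$ as $\beta\to\infty$, since $\B$ contains all words of weight $0$. If $F$ never equals $\theta$, then $\theta<F(\beta)\le|\B|/\prod_j\PF_j(\beta)$ for all $\beta>0$. Thus $U\le e^{\beta t}|\B|/\theta$, and we let $\beta\to0$.
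\end{proof}

It remains to bound the summands of~\eqref{eq:ES} and~\eqref{eq:Ent} by multiples of $h_i$. This concerns one coordinate at a time, so we drop the index $i$ and write $\PF,k,p,h$ for $\PF_i(\beta),k_i(D),p_i(D),h_i(D)$.

\begin{lemma}\label{lem:convex}
For every convex weight normalized as above, every $\beta>0$ and every $D\in\R$,
\[
p(1-p)\le(1+1/\PF)\,h .
\]
\end{lemma}

\begin{proof}
For $D<0$ both sides vanish, so let $D\ge0$. Suppose that some positive letter has weight greater than $D$, and let $a$ be the least one. Convexity and $w(0)=0$ give $w(a+j)\ge w(a)+w(j)>D+w(j)$ whenever $j\ge0$ and $a+j$ is a letter. Hence, with both sums taken over letters,
\[
\sum_{b>0,\ w(b)>D}e^{-\beta w(b)}\ \le\ e^{-\beta D}\sum_{j\ge0}e^{-\beta w(j)}.
\]
This is trivially true if there is no such $a$. The same bound holds on the negative side. Adding the two, with the letter $0$ counted twice, gives $\PF\cdot(1-p)\le(\PF+1)e^{-\beta D}$. Since weights are nonnegative, we also have $p\le k/\PF$, and the claim follows.
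\end{proof}

\begin{theorem}\label{thm:convex}
For any convex weights $w_1,\dots,w_\ell$ and any $t$ for which $\B$ is nonempty,
\[
\frac U{8\ell}\le|\B|\le U.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, either $U\le2|\B|$, or we can choose $\beta$ with $\Pr(X\in\B)=1/2$. In the second case, \eqref{eq:ES}, Lemma~\ref{lem:convex} and $\PF_i\ge1$ give
\[
\frac14\le2\sum_{i=1}^\ell\E\,h_i(D_i)\le2\ell\,\frac{|\B|}U.\qedhere
\]
\end{proof}

\subsection{Integer Points in Euclidean Balls}

For $w_i(a)=(a-c_i)^2$ on $\Z$ we can find the best constant. After an integer translation and a reflection, each coordinate $c$ of the center lies in $[0,1/2]$. The normalized weight is then $w(a)=a^2-2ac$, and $w(0)\le w(1)\le w(a)$ for all $a\notin\{0,1\}$. We use~\eqref{eq:Ent} when $\beta$ is large and~\eqref{eq:ES} when $\beta$ is small.

\begin{lemma}\label{lem:gauss}
Let $0\le c\le1/2$, $w(a)=a^2-2ac$ and $z=e^{-\beta}<1$. If $z\le5/6$, then $-p\ln p\le2h$ for all $D\in\R$. If $z\ge5/6$, then $\PF\ge4$.
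\end{lemma}

\begin{proof}
We have $z^{w(a)}+z^{w(-a)}\ge2z^{a^2}$. For $z\ge5/6$, this gives
\[
\PF\ge1+2(z+z^4+z^9)\ge1+2(0.83+0.48+0.19)=4.
\]
Now let $z\le5/6$. If $k=0$, there is nothing to prove.

Suppose that $k=1$. Then $p=1/\PF$ and $D<w(1)$, so $e^{-\beta D}>y:=z^{1-2c}$. It suffices to show that $\PF\le e^{2y}$. For $j\ge1$ we have $z^{2j}\le(25/36)^j\le2/(j+1)$. This is clear for $j=1,2$, and it follows by induction because $(j+1)/(j+2)>25/36$ for $j\ge2$. Multiplying over $1\le j<a$ gives $z^{a(a-1)}\le2^{a-1}/a!$. Since $w(-a)\ge w(a)=a(1-2c)+a(a-1)$ for $a\ge1$, we obtain
\[
\PF\le1+2\sum_{a\ge1}y^az^{a(a-1)}\le\sum_{a\ge0}\frac{(2y)^a}{a!}=e^{2y}.
\]

Suppose that $k\ge2$. The letters of weight greater than $D$ then form two half-lines, contained in $\{a\le-1\}$ and $\{a\ge2\}$. Each begins at some distance $x\ge1$ from $c$, and $j$ steps outward increase the weight by $2xj+j^2\ge j(j+2)$. As $j(j+2)\ge3+5(j-1)$ for integers $j\ge1$,
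\[
\PF\cdot(1-p)\le2e^{-\beta D}\sum_{j\ge0}z^{j(j+2)}\le2e^{-\beta D}\Big(1+\frac{z^3}{1-z^5}\Big)\le4e^{-\beta D}.
\]
The last step uses $z^3+z^5\le7625/7776<1$. Hence $-p\ln p\le1-p\le4e^{-\beta D}/\PF\le2h$.
\end{proof}

\begin{theorem}\label{thm:euclid}
Let $\ell\ge1$, $c\in\R^\ell$ and $t\ge0$, and suppose that $\B=\{v\in\Z^\ell:\|v-c\|^2\le t\}$ is nonempty. Then
\[
\frac{U}{2e\ell}\le|\B|\le U,\qquad\text{where}\quad U=\inf_{\beta>0}\ e^{\beta t}\sum_{v\in\Z^\ell}e^{-\beta\|v-c\|^2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, either $U\le e|\B|$, or we can choose $\beta$ with $\Pr(X\in\B)=1/e$. Consider the second case. If $e^{-\beta}\le5/6$, then~\eqref{eq:Ent} and Lemma~\ref{lem:gauss} give
\[
\frac1e\le2\sum_{i=1}^\ell\E\,h_i(D_i)\le2\ell\,\frac{|\B|}U.
\]
Otherwise $\PF_i\ge4$ for all $i$, and~\eqref{eq:ES} and Lemma~\ref{lem:convex} give
\[
\frac1e\Big(1-\frac1e\Big)\le\frac54\,\ell\,\frac{|\B|}U.
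\]
Since $1-1/e>5/8$, this again yields $U\le2e\ell|\B|$.
\end{proof}

The constant $2e$ cannot be lowered, and a linear loss occurs at every radius from $1$ up to, but not including, the covering radius $\sqrt\ell/2$ of $\Z^\ell$.

\begin{proposition}\label{prop:euclidsharp}
For every $\ell\ge2$, some nonempty ball in Theorem~\ref{thm:euclid} has $U>2e(\ell-1)|\B|$. For every $t$ with $1\le t<\ell/4$, there is a center for which $\B$ is nonempty and $U>e(\ell-1)|\B|$.
\end{proposition}

\begin{proof}
For the center $0$ and $0<t<1$, we have $|\B|=1$ and $\PF_i(\beta)\ge1+2e^{-\beta}$. So $U$ is at least the value of~\eqref{eq:min} for $a=2$ and $s=t$. This tends to $2K_\ell>2e(\ell-1)$ as $t\to1$.

Now fix $1\le t<\ell/4$ and take the center $(x,\dots,x)$ with $0<x<1/2$. The origin has squared distance $\ell x^2$ from it, and every other integer point has squared distance at least $f(x)=\ell x^2+1-2x$. Since $f(2/\ell)\le t<f(1/2)$ and $2/\ell<1/2$, the larger root $x_0$ of $f(x)=t$ lies in $(0,1/2)$. As $x$ decreases to $x_0$, the number $s=(t-\ell x^2)/(1-2x)$ tends to $1$ from below. Once $0<s<1$, we have $\B=\{0\}$. The normalized weights satisfy $\PF_i(\beta)\ge1+y$ with $y=e^{-\beta(1-2x)}$, and the normalized value of $t$ is $s(1-2x)$. So $U$ is at least the value of~\eqref{eq:min} for $a=1$, which tends to $K_\ell>e(\ell-1)$.
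\end{proof}

Mazo and Odlyzko asked whether, at the covering radius, the center $(\frac12,\dots,\frac12)$ gives the fewest integer points up to a factor $e^{O(\sqrt\ell)}$. This was confirmed in~\cite{DGS}. The same deduction now gives a linear factor.

\begin{corollary}
Every closed ball in $\R^\ell$ contains at least $1/(2e\ell)$ times as many integer points as the closed ball of the same radius around $(\frac12,\dots,\frac12)$. In particular, every closed ball of radius $\sqrt\ell/2$ contains at least $2^\ell/(2e\ell)$ integer points.
\end{corollary}

\begin{proof}
For $t<\ell/4$ the ball around $(\frac12,\dots,\frac12)$ contains no integer point. For $t\ge\ell/4$ every ball contains one, so Theorem~\ref{thm:euclid} applies. For each $\beta>0$, the sum $\sum_{a\in\Z}e^{-\beta(a-x)^2}$ is smallest at $x=1/2$, by the Jacobi triple product formula~\cite{MO}. Hence $U$ is smallest for the center $(\frac12,\dots,\frac12)$, where it is at least the number of integer points in the ball.
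\end{proof}

\section{Comparison of Bounds}\label{sec:comparison}

Table~\ref{tab} collects the bounds on the loss. Each entry in the last column refers to the worst case over the whole class in its row. A particular metric at a particular radius may have a much smaller loss.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Set counted & Earlier bound & New bound & Worst case\\
\hline
Ball, any weight & $(\ell+1)^{O(N)}$, by types & $(N-1)K_\ell$ & equal to the new bound\\
Spheres, any weight & $e^{|\beta|\delta}/\varepsilon$, $2\lceil\delta\rceil-1$ radii~\cite{SJB} & $1/\gamma_{\ell+1}$, $\mu$ radii & equal to it for odd $\ell$\\
Euclidean ball in $\Z^\ell$ & $e^{3+4\sqrt\ell}$, see~\eqref{eq:DGS} & $2e\ell$ & above $2e(\ell-1)$\\
\hline
\end{tabular}
\caption{Bounds on the loss for $\ell\ge2$. Balls are assumed to be nonempty.}\label{tab}
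\end{table}

Theorem~\ref{thm:sphere} implies that
\[
\max_{|j|<\mu}\ \frac1\ell\ln|\sphere_{t+j}^\ell|\ \ge\ H_\rho-\frac1\ell\ln\frac{\mu}{\gamma_{\ell+1}} .
\]
For a fixed weight, the error term is $O(\ell^{-1}\ln\ell)$, uniformly in $\rho$. The corresponding consequence of~\eqref{eq:SJB} has an error term of order $\ell^{-1/2}$ for fixed $\rho\ne\overline w$. The window in~\eqref{eq:SJB} grows like $\sqrt\ell$, although it can be shorter than ours when $\ell\sigma^2$ is small.

As an illustration, take the parameters of~\cite[Figure 1]{SJB}: the sum-rank metric with $\ell=100$ binary blocks of size $5\times5$. Here $\mu=5$ and $\gamma_{101}>0.079$, so $\mu/\gamma_{101}<64$. Our error term is therefore less than $0.06$ bits per block for every $\rho$. With the value $\varepsilon=0.01$ used there, the factor $\varepsilon$ in~\eqref{eq:SJB} alone costs more than $0.066$ bits per block.

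In the Euclidean case, $2e\ell$ is smaller than the factor in~\eqref{eq:DGS} for all $\ell\ge1$ and $t\ge1$. For $\ell=1000$ and $t=200$, for instance, \eqref{eq:DGS} leaves an uncertainty of more than $186$ bits in $\log_2|\B|$. Theorem~\ref{thm:euclid} reduces it to less than $12.5$ bits. By Proposition~\ref{prop:euclidsharp}, more than $11.4$ bits are actually lost for some center.

\section{Conclusions}\label{sec:conclusions}

The entropy bound gives the size of a ball in every coordinate-additive metric up to a factor that is linear in both the length and the alphabet size, and rescaled Hamming metrics determine this factor exactly. For spheres, $\mu$ consecutive radii are necessary and sufficient for a bound that does not depend on the alphabet. For convex weights the alphabet size drops out, and for Euclidean balls in $\Z^\ell$ the worst loss lies between $2e(\ell-1)$ and $2e\ell$.

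Two constants are left undetermined. For even $\ell$, the best constant in Theorem~\ref{thm:sphere} lies between $\gamma_{\ell+1}$ and $\gamma_\ell$. The best constant in Theorem~\ref{thm:convex} lies between $2e$ and $8$.

\begin{thebibliography}{99}

\bibitem{BR} R.~R. Bahadur and R. Ranga Rao, On deviations of the sample mean, \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{DGS} J. Dai, R. Gujjar and N. Stephens-Davidowitz, Some bounds on the number of integer points in a ball or on a sphere, arXiv:2611.40262 (2026).

\bibitem{EOR} N.~D. Elkies, A.~M. Odlyzko and J.~A. Rush, On the packing densities of superballs and other bodies, \emph{Invent. Math.} 105 (1991), 613--639.

\bibitem{EMP} J.~D. Esary, A.~W. Marshall and F. Proschan, Shock models and wear processes, \emph{Ann. Probab.} 1 (1973), 627--649.

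\bibitem{Fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992), 1893--1901.

\bibitem{GS} D. Gardy and P. Sol\'e, Saddle point techniques in asymptotic coding theory, in \emph{Algebraic Coding}, Lecture Notes in Comput. Sci. 573, Springer, 1992, 75--81.

\bibitem{HK95} M.~G. Hahn and M.~J. Klass, Uniform local probability approximations: improvements on Berry--Esseen, \emph{Ann. Probab.} 23 (1995), 446--463.

\bibitem{HK97} M.~G. Hahn and M.~J. Klass, Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound, \emph{Ann. Probab.} 25 (1997), 1451--1470.

\bibitem{Loe} H.-A. Loeliger, An upper bound on the volume of discrete spheres, \emph{IEEE Trans. Inform. Theory} 40 (1994), 2071--2073.

\bibitem{LW} L.~H. Loomis and H. Whitney, An inequality related to the isoperimetric inequality, \emph{Bull. Amer. Math. Soc.} 55 (1949), 961--962.

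\bibitem{Mat} L. Mattner, Mean absolute deviations of sample means and minimally concentrated binomials, \emph{Ann. Probab.} 31 (2003), 914--925.

\bibitem{MO} J.~E. Mazo and A.~M. Odlyzko, Lattice points in high-dimensional spheres, \emph{Monatsh. Math.} 110 (1990), 47--61.

\bibitem{SJB} H. Beeloo-Sauerbier Couv\'ee, T. Jerkovits and J. Bariffi, Bounds on sphere sizes in the sum-rank metric and coordinate-additive metrics, arXiv:2404.10666 (2024).

\end{thebibliography}

\end{document}
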